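# Privacy Noise Can Speed Up the Maximum Error Rule Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Error Rule of Diakonikolas, Hardt and Schmidt approximates a distribution on $[N]$ by repeatedly selecting a badly approximated dyadic interval, measuring it, and interpolating. The selection is randomized for the sake of privacy. We ask what this randomization does to the number of rounds.

Suppose an interval is selected with probability proportional to $\exp(\lambda\cdot\text{score})$, where the score is its error capped by its true mass. For large $N$, $1/\log N\le\alpha\le1/8$ and $\lambda\ge C(\log\log N)/\alpha$, we prove that accuracy $\alpha$ on all dyadic intervals takes
$$\Theta\Big(\min\Big\{\lambda,\ \frac{\log N}{\alpha\log\log N}\Big\}\Big)$$
rounds in the worst case. The lower bound holds for every way of updating the hypothesis, and linear interpolation attains it. Thus exact selection needs $\Theta(\log N/(\alpha\log\log N))$ rounds, while suitably noisy selection needs only $\Theta((\log\log N)/\alpha)$. We deduce a convergence guarantee for the private rule with the capped score, and show that it stops early on data close to a histogram with few pieces.

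## 1 Introduction

Many algorithms for private data release repeat three steps. They select a query on which the current hypothesis is inaccurate, measure that query, and update the hypothesis. Every round spends privacy budget, so the number of rounds governs the final error. The usual analysis treats the noise in the selection as a loss: the selected query is almost the worst one, so progress is almost as fast as without privacy.

The Maximum Error Rule (MERR) of Diakonikolas, Hardt and Schmidt [1] is an algorithm of this kind for very large ordered domains. It selects a dyadic interval with the choosing mechanism [3, 4] and adds its endpoints to a piecewise linear CDF. It performs well in their experiments on domains of size $10^{18}$. Their analysis bounds the quality of one selection. It gives no convergence guarantee, and they leave the choice of the number of rounds to future work. We study the following question. *How does the noise in the selection affect the number of rounds?*

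**Our contributions.** We find that the noise is what makes fast convergence possible. Our results use the error of an interval capped by its true mass. The cap changes the maximum error by at most a factor of 3, and it gives empty intervals score zero, as the choosing mechanism requires. We write $1/\lambda$ for the noise level.

- *Noise gives fast convergence* (Theorem 1). If $\lambda\ge(C/\alpha)\log(\log N/\alpha)$, every update rule that fits its past measurements reaches accuracy $\alpha$ on dyadic intervals in $O(\lambda)$ rounds. At the smallest such $\lambda$, this improves the standard $O(\log N/\alpha^2)$ bound exponentially in its dependence on $N$, and nearly quadratically in $1/\alpha$.
- *No update rule can compensate for too little noise* (Theorem 2). For large $N$, $1/\log N\le\alpha\le1/8$ and $\lambda\ge C(\log\log N)/\alpha$, the optimal number of rounds is $\Theta(\min\{\lambda,\log N/(\alpha\log\log N)\})$. This includes exact selection, $\lambda=\infty$. The interpolation used by MERR is optimal throughout.
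- *Private MERR converges* (Theorem 3 and Corollary 1). Suppose the budget $\epsilon$ is split evenly over $T$ rounds, as in [1], and there are $n\ge(\log\log N)^2/\epsilon$ records. Then $T\approx3\sqrt{\epsilon n}$ gives Kolmogorov error $\widetilde O(1/\sqrt{\epsilon n})$, whereas $T\le c\min\{\sqrt{\epsilon n},\log N/\log\log N\}$ leaves constant error in the worst case. Advanced composition gives error $\widetilde O((\epsilon n)^{-2/3})$. If the data are within the noise level of a $k$-histogram in Kolmogorov distance, the rule stops by itself after $\widetilde O(k)$ rounds.

Here $\widetilde O$ hides polynomials in $\log\log N$ and in the logarithms of the other parameters.

**Technical overview.** The hard inputs have a heavy point surrounded by a little mass at every scale. The dyadic intervals containing this point form a path of length $\log N$, and most of them have large error. The exact maximizer always lies just below the part of the path that the learner has covered, so it reveals only $O(\log\log N)$ new bits of the point. Noisy selection cannot see small differences in score, and it jumps far down the path. For the upper bound, we cut the heavy intervals into $O(1/\alpha)$ nested chains. Each useful selection halves the remaining exponential weight of one chain with probability at least $1/2$, whatever the learner does.

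**Related work.** Multiplicative weights reaches accuracy $\alpha$ in $O(\log N/\alpha^2)$ rounds [6]. Bousquet, Livni and Moran [7] study adversarial selection, with only the sign of the error revealed. They show that the number of rounds is governed by the dual Littlestone dimension, which is $\log N$ for dyadic intervals. We know of no earlier $o(\log N)$ bound for selection by exact or noisy maximum error.

Non-private greedy interpolation has been analyzed for convex curves [8]. Daskalakis, Diakonikolas and Yannakakis [9] prove a tight $\log/\log\log$ competitive ratio for it on such curves, and a doubly logarithmic ratio on certain random instances. Slow progress through many scales is the phenomenon behind their lower bound too. Ours hides the location of the scales, which makes it apply to every learner and at finite noise levels.

Random feedback is known to help in query learning [12] and in zero-sum games. The closest work is that of Dziwoki and Horčík [10]. They show that perturbed best responses solve games with $m$ strategies in $O(\log m/\alpha^2)$ rounds, in contrast with a polynomial lower bound for exact responses [11]. For our game, $m=\Theta(N)$. They also use the classical fact that random improving steps traverse a chain in logarithmic time. Our Lemma 3 is a weighted version of that fact, valid against an adaptive learner.

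We do not improve the best error for private CDF release by unrestricted algorithms. Recursive methods [4, 13, 14] achieve error close to $\log^*N/(\epsilon n)$, and [13] already reduces that problem to a search over the levels of a tree path. General private learners in total variation distance are given in [15]. These results do not address the convergence of MERR.

## 2 Preliminaries

**Notation and basic definitions.** Let $N=2^L$ with $L\ge16$, and let $\log$ denote the base-2 logarithm. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants, which may differ between statements.

The interval $(l,r]=\{l+1,\dots,r\}$ has *endpoints* $l,r$, and $x$ is *interior* to it if $l<x<r$. It is *dyadic* if $r-l$ is a power of two dividing $l$. The dyadic intervals form a binary tree with $L+1$ levels. The difference of two nested intervals consists of a *left part* and a *right part*.

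The target distribution is $p$, and its CDF is $F$. We write $d_{\rm K}$ for the Kolmogorov distance, the largest difference between two CDFs. We also put $d_{\rm dy}(p,h)=\max_J|p(J)-h(J)|$, with $J$ ranging over dyadic intervals. Note that $d_{\rm dy}\le2d_{\rm K}$. A *$k$-histogram* is a distribution that is uniform on each of $k$ intervals partitioning $[N]$.

**Selection.** The *score* of a dyadic interval against a distribution $h$ is
$$q_h(J)=\min\{|p(J)-h(J)|,\ p(J)\},\qquad\text{and}\qquad{\rm OPT}(h)=\max_Jq_h(J).$$

**Lemma 1.** ${\rm OPT}(h)\le d_{\rm dy}(p,h)\le3\,{\rm OPT}(h)$.

*Proof.* The first inequality is clear. Put $M={\rm OPT}(h)$ and assume $M<1$. Every $J$ has $p(J)-h(J)\le M$, and if $p(J)>M$ then $|p(J)-h(J)|\le M$. If $p(J)\le M$, let $J'\supseteq J$ be the largest dyadic interval of mass at most $M$. Let $P$ be its parent and $J''$ its sibling. Then
$$h(J)\le h(P)-h(J'')\le p(P)-p(J'')+2M\le3M.\qquad\square$$

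Call $J$ a *candidate* if $q_h(J)\ge1/\lambda$. The procedure ${\rm Select}_\lambda(h)$ returns a candidate with probability proportional to $e^{\lambda q_h(J)}$, as in the exponential mechanism [5]. It returns $[N]$ if there is no candidate. ${\rm Select}_\infty$ returns a maximizer of the score. Each level has at most $\lambda$ candidates, so for finite $\lambda$ and ${\rm OPT}(h)\ge1/\lambda$, the selected interval satisfies
$$\Pr[q_h(J)<{\rm OPT}(h)-\xi]\le\lambda(L+1)e^{-\lambda\xi}.\tag{1}$$

**Definition 1** (Learner). In round $t$, a *learner* chooses a distribution $h_t$ based on the previous answers and its own coins. It receives $J_t={\rm Select}_\lambda(h_t)$ and the values of $F$ at the endpoints of $J_t$. The *interpolating learner* takes the CDF of $h_t$ to be the linear interpolant of $F$ at $0$, $N$ and all earlier endpoints. These points are its *knots*.

**Differential privacy.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal M(S)\in O]\le e^\epsilon\Pr[\mathcal M(S')\in O]+\delta$ for all events $O$ and all $S,S'\in[N]^n$ that differ in one record. Adding Laplace noise ${\rm Lap}(1/\lambda)$ to a statistic of sensitivity $1/n$ is $(\lambda/n,0)$-private [2]. For $\epsilon\le1$, the adaptive composition of $T$ steps, each $(\epsilon_1,\delta/(2T))$-private, is $(\epsilon,\delta)$-private if $\epsilon_1\le\epsilon/T$ or $\epsilon_1\le\epsilon/\sqrt{8T\ln(2/\delta)}$ [16].

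## 3 Noisy Selection Converges in $O(\lambda)$ Rounds

Our first theorem assumes only that the learner fits what it has measured.

**Theorem 1.** *Let $0<\alpha\le1$ and $(C/\alpha)\log(L/\alpha)\le\lambda<\infty$. Take any learner with $|h_t(J_s)-p(J_s)|\le\alpha/24$ for all $s<t$. Stop it in the first round with $q_{h_t}(J_t)<\alpha/6$ and output $h_t$. With probability at least $9/10$, it stops within $O(\lambda)$ rounds and $d_{\rm dy}(p,h_t)<\alpha$.*

Fix $a\in(0,1]$. A *chain* is a nested family of dyadic intervals whose $p$-masses are at least $a$ and differ by at most $a/4$. Let $\mathcal T$ be the tree of all dyadic intervals of mass at least $a$. A descending path in $\mathcal T$ is *unbranched* if each node except the last has exactly one child in $\mathcal T$.

**Lemma 2.** *$\mathcal T$ can be partitioned into at most $6/a$ chains, each an unbranched path.*

*Proof.* The tree has at most $1/a$ leaves, and hence fewer than $2/a$ maximal unbranched paths. The mass lost along these paths lies in maximal dyadic intervals of mass less than $a$, which are disjoint. So the losses $\Delta$ of the paths sum to at most 1. Cut each path greedily into at most $1+4\Delta/a$ chains. $\square$

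Each chain gives two *lists*. The *downward* list orders it from largest to smallest, and the *upward* list is the reverse. Given $h$, the *active tail* of the downward list consists of the first entry with $p(I)-h(I)\ge a$ and all later entries. The active tail of the upward list starts at the first entry with $h(I)-p(I)\ge a$. A tail is empty if there is no such entry. Call round $t$ *consistent* if $|h_t(J_s)-p(J_s)|\le a/4$ for all $s<t$.

Along a list, $h$ is monotone and $p$ varies by at most $a/4$. Hence the signed error that defines the tail drops by at most $a/4$ from any entry to any later one. This has two consequences.

- **(P1)** Every member of the chain with score at least $a$ lies in an active tail. We have $p-h\ge3a/4$ on the downward tail and $h-p\ge3a/4$ on the upward tail. So the two tails are disjoint, and their members have score at least $3a/4$.
- **(P2)** In a consistent round, an active tail starts strictly after every previously selected entry of its list. Indeed, the signed error at or before such an entry is at most $a/2$.

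**Lemma 3.** *Fix $m$ chains with no common member, and let $2/a\le\lambda<\infty$. Let the hypotheses and the stopping time be chosen adaptively, possibly with knowledge of $p$. With probability at least $1-\beta$, the number of consistent rounds in which $J_t$ belongs to one of the chains and has score at least $a$ is at most*
$$\max\{4m(\lambda a+2\log(2L+2)),\ 16\ln(1/\beta)\}.$$

*Proof.* Give each entry a fixed weight: $u(I)=e^{\lambda p(I)}$ in a downward list, and $u(I)=e^{-\lambda p(I)}$ in an upward list. By (P1), all members of an active tail are candidates, and on the tail
$$\frac{e^{\lambda q_h(I)}}{u(I)}=\begin{cases}e^{-\lambda h(I)}&\text{for a downward list,}\\ e^{\lambda\min\{h(I),\,2p(I)\}}&\text{for an upward list.}\end{cases}\tag{2}$$
In both cases this ratio is nondecreasing along the list.

Call a round *useful* if it is consistent and $J_t$ lies in an active tail. By (P1), it suffices to count useful rounds. A useful round is *halving* if the entries strictly after $J_t$ carry at most half of that tail's $u$-weight.

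The entries with this property form a final segment of the tail, which carries at least half of its $u$-weight. Reweighting by the nondecreasing ratio (2) can only increase the probability of a final segment. So, conditioned on the past and on which tail contains $J_t$, a useful round is halving with probability at least $1/2$.

For each list, let $W$ be the $u$-weight of the entries that come after all entries selected so far. This quantity never increases. By (P2), a halving round in the list reduces it by a factor of at least 2. Initially $W\le(L+1)\max u$, and a nonzero $W$ is at least $\min u\ge e^{-\lambda a/4}\max u$. A list therefore has at most $\log(2L+2)+\lambda a/2$ halving rounds. The total over all $2m$ lists is at most $B=m(\lambda a+2\log(2L+2))$.

For an integer $v\ge4B$, the probability of at least $v$ useful rounds is now at most $\Pr[{\rm Bin}(v,1/2)\le B]\le e^{-v/16}$, by the Chernoff bound. $\square$

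*Proof of Theorem 1.* Put $a=\alpha/6$. All rounds are consistent. By Lemmas 2 and 3, with probability at least $19/20$ the learner stops within $O(\lambda+(\log L)/\alpha)=O(\lambda)$ rounds. By (1), the probability that one of these rounds has ${\rm OPT}(h_t)\ge2a$ but $q_{h_t}(J_t)<a$ is $O(\lambda^2Le^{-\lambda\alpha/6})$. This is at most $1/20$ for large $C$. Otherwise the output has ${\rm OPT}<\alpha/3$, and Lemma 1 applies. $\square$

## 4 The Optimal Number of Rounds

The bound of Theorem 1 gets worse as the noise decreases. We now show that this is unavoidable. Let $R(\alpha,\lambda)$ be the least $T$ such that some learner, for every $p$, uses at most $T$ rounds and outputs $h$ with $d_{\rm dy}(p,h)<\alpha$ with probability at least $2/3$.

**Theorem 2.** *For all sufficiently large $N$, $1/L\le\alpha\le1/8$ and $C(\log L)/\alpha\le\lambda\le\infty$,*
$$R(\alpha,\lambda)=\Theta\Big(\min\Big\{\lambda,\ \frac{L}{\alpha\log L}\Big\}\Big).$$
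*The interpolating learner attains the upper bound.*

We state the lower bound with free parameters, so that it also applies to finite databases.

**Proposition 1.** *Let $k\ge1$ and $D\ge8$ be integers with $k2^D\le N$. Put $w=1/k$ and let $w/(4D)\le\mu\le w/(2D)$. Suppose that*
$$Ck\log(kL)\le\lambda\le\infty\qquad\text{and}\qquad T\le c\min\{\lambda,\ kD/\log(kL)\}.$$
*For every learner there is a $p$, all of whose atoms have mass $\mu$ or $w-D\mu$, such that with probability at least $3/4$ we have $d_{\rm dy}(p,h_t)\ge w/4$ for all $t\le T+1$.*

*Proof.* The first $k$ dyadic intervals of length $2^D$ are called *blocks*. Choose $z_i$ uniformly and independently in block $i$. For $0\le d\le D$, let $I_{i,d}$ be the dyadic interval of length $2^{D-d}$ containing $z_i$. Put mass $\mu$ on the leftmost point of each $I_{i,d-1}\setminus I_{i,d}$, and mass $w-D\mu\ge w/2$ on $z_i$. Thus $p(I_{i,d})=w-d\mu$.

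Call $h$ *good* if $h(z_i)>w/4$ for all $i$. If $h$ is not good, then $d_{\rm dy}(p,h)\ge{\rm OPT}(h)\ge w/4$. A fixed $h$ has fewer than $4k$ points of mass above $w/4$. By the AM–GM inequality, it is good with probability at most $2^{-k(D-2)}$ over $z$.

Fix the learner's coins. Run it until it proposes a good hypothesis or has received $T$ answers and proposed $h_{T+1}$. By averaging, it suffices to show that it proposes a good hypothesis with probability at most $1/4$.

*The answers stay on the hidden paths.* A *spine interval* is a dyadic interval containing some $z_i$. The values of $F$ at its endpoints can be computed from the interval alone. Every other dyadic interval has score at most $\mu\le w/16$. By (1), such an interval is selected during the run with probability at most $T\lambda(L+1)e^{-\lambda w/8}$. This is at most $1/20$, since $T\le kL$ and $\lambda w\ge C\log(kL)$. For $\lambda=\infty$ the probability is zero.

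*The answers are not much deeper than the hypothesis.* A dyadic interval $J$ is an *anchor* of $h$ if it contains a block or $h(J)>\mu/2$. The anchors depend only on $h$, and there are at most $(L+1)(k+2/\mu)\le K:=18kL^2$ of them. If $J_t$ is a spine interval, let $s_t$ be the number of levels between it and the smallest anchor of $h_t$ containing it. Otherwise let $s_t=0$.

On the path to $z_i$, the intervals that are not anchors form a final segment. Their scores are $w-d\mu-h_t(I_{i,d})$, which decrease by at least $\mu/2$ per level. Conditioned on selection from this segment, the probabilities of consecutive levels therefore have ratio at most $e^{-\lambda\mu/2}$. Comparison with a geometric distribution gives
$$\mathbb E[s_t\mid z,\text{past}]\le1+\frac2{\lambda\mu}\le1+\frac{8kD}\lambda .$$
This also holds for $\lambda=\infty$. By Markov's inequality, $\sum_ts_t\le\sigma:=10T(1+8kD/\lambda)$ with probability at least $9/10$.

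*There are few such transcripts.* Consider a transcript of at most $T$ spine intervals with $\sum_t s_t\le\sigma$. It is determined by its length, one anchor index per round, and a word of length $\lfloor\sigma\rfloor+T$ over $\{\text{left},\text{right},\text{stop}\}$ describing the descents from the anchors. A decoder can simulate the learner from this description without knowing $z$. These transcripts therefore lead to a fixed set of at most $(T+1)K^T3^{\sigma+T}\le(6K)^T3^\sigma$ hypotheses.

For small $c$, this number is at most $2^{kD/4}$. The probability that one of these hypotheses is good is then at most $2^{kD/4-k(D-2)}\le2^{-kD/2}\le1/16$. Finally, $1/20+1/10+1/16<1/4$. $\square$

The slowness of exact selection is not caused by the cap. When $h$ is not good, a maximizer of $|p(J)-h(J)|$ is a spine interval or an anchor. The values of $F$ at its endpoints are determined by $J$ and the level of its smallest spine ancestor. So for $\lambda=\infty$, the proof also covers the uncapped score, with $K(L+1)$ in place of $K$.

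When the noise is small, interpolation makes progress for a different reason: the selected intervals shrink very quickly. The following proposition is proved in Appendix A.

**Proposition 2.** *Let $0<a\le1$. If the interpolating learner has $q_{h_t}(J_t)\ge\max\{a,\ {\rm OPT}(h_t)-a/\sqrt L\}$ for all $t\le T$, then*
$$T=O\Big(\frac1a\Big(\frac L{\log L}+\log\frac1a\Big)\Big).$$

*Proof of Theorem 2.* For the lower bound, apply Proposition 1 with $k=\lfloor1/(8\alpha)\rfloor$ and $D=\lfloor L/2\rfloor$.

For the upper bound, put $a=\alpha/6$ and stop the interpolating learner when the selected score is below $a$. If $\lambda\le L/(\alpha\log L)$, Theorem 1 applies. Otherwise let $\xi=a/\sqrt L$, so that $\lambda\xi\ge\sqrt L/(6\log L)$. Consider the first $O(L^2)$ rounds. By (1), every selection among them with ${\rm OPT}\ge a$ is within $\xi$ of optimal, except with probability $O(L^{9/2}\lambda\xi e^{-\lambda\xi})=o(1)$. For $\lambda=\infty$ this holds surely. Proposition 2 then bounds the number of rounds. The output has ${\rm OPT}<2a$, and Lemma 1 finishes the proof. $\square$

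## 5 The Private Maximum Error Rule

In this section, $p$ is the empirical distribution of a database $S\in[N]^n$, and $\epsilon,\delta,\beta\in(0,1]$. For parameters $\lambda\ge1$ and $T\ge1$, put
$$\Lambda=\ln\frac{100\lambda LT}{\beta\delta},\qquad\nu=\frac\Lambda\lambda .$$

> **MERR**$(S,\lambda,T)$. Start with the knots $0$ and $N$, with values $0$ and $1$. For $t=1,\dots,T$:
> 1. Let $h_t$ be the distribution whose CDF linearly interpolates the knot values.
> 2. If ${\rm OPT}(h_t)+{\rm Lap}(1/\lambda)<10\nu$, stop and output $h_t$.
> 3. Let $J_t={\rm Select}_\lambda(h_t)$.
> 4. For each endpoint $x$ of $J_t$ that is not yet a knot, add a knot with value $F(x)+{\rm Lap}(1/\lambda)$, clipped to lie between the values of the adjacent knots.
>
> If the loop ends, output the current interpolant.

Steps 2 and 3 are a form of the choosing mechanism. Apart from the calibration of noise and thresholds, there are three differences from the pseudocode of [1]. We cap the score, we measure two prefixes instead of two adjacent intervals, and we clip so that $h_t$ is a distribution.

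**Lemma 4.** *MERR is $(\epsilon,\delta)$-private if $\lambda\le\epsilon n/(5T)$ or $\lambda\le\epsilon n/\big(15\sqrt{T\ln(2/\delta)}\big)$.*

**Theorem 3.** *Suppose $\lambda\ge66\Lambda$. Let $k$ be the least number of pieces of a histogram within Kolmogorov distance $\nu$ of $p$, and put*
$$T^*=\min\{33\lambda,\ Ck\Lambda\log^2\lambda\}.$$
*With probability at least $1-\beta$, at most $T^*$ rounds reach Step 3, and if $T>T^*$ the output $h$ satisfies*
$$d_{\rm dy}(p,h)\le33\nu,\qquad d_{\rm K}(p,h)=O(\nu\log^2\lambda).$$

The algorithm is not given $k$. Both proofs are in Appendix B. Together with Proposition 1, they show how many rounds the rule should be allowed.

**Corollary 1.** *Assume $\epsilon n\ge(\log L)^2$, and split the budget evenly by setting $\lambda=\epsilon n/(5T)$.*

*(a) If $3\sqrt{\epsilon n}\le T\le\epsilon n/5$, then on every database $d_{\rm K}(p,h)=O\big(T\Lambda\log^2(\epsilon n)/(\epsilon n)\big)$ with probability at least $1-\beta$.*

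*(b) If $T\le c\min\{\sqrt{\epsilon n},\ L/\log L\}$, then on some database $d_{\rm K}(p,h)\ge1/8$ with probability at least $3/4$.*

*Proof.* In (a) we have $T>33\lambda$. Theorem 3 applies unless $\lambda<66\Lambda$, in which case the bound is trivial.

For (b), take $k=1$, $D=\min\{L,\lfloor n/2\rfloor\}$ and $\mu=\lfloor n/(2D)\rfloor/n$ in Proposition 1. All masses are multiples of $1/n$, so $p$ is the empirical distribution of a database. We have $\lambda\ge\sqrt{\epsilon n}/(5c)\ge(\log L)/(5c)$. If $D<L$, then $D\ge n/3\ge\sqrt{\epsilon n}(\log L)/3$. So the hypotheses of the proposition hold for small $c$. Without Step 2, MERR is a learner in the sense of Definition 1. With Step 2, it outputs one of that learner's first $T+1$ hypotheses. Now use $d_{\rm dy}\le2d_{\rm K}$. $\square$

In particular, more data can make the worst-case error larger. Take $N$ large, $T=\lceil\sqrt L\,\rceil$, $\epsilon=1$ and $\delta=1/n$. With $n=\lfloor T^2/9\rfloor$ records, the error is $o(1)$ on every database. With $n\ge CT^2$ records, it is at least $1/8$ on some database. The remedy is to keep $\lambda\le T/34$, even when privacy would allow less noise.

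The second condition of Lemma 4 allows $\lambda=c(\epsilon n)^{2/3}/\ln^{1/3}(2/\delta)$ with $T=\lceil34\lambda\rceil$. When this $\lambda$ is at least $66\Lambda$, Theorem 3 gives
$$d_{\rm K}(p,h)=O\Big(\frac{\Lambda\log^2(\epsilon n)\,\ln^{1/3}(2/\delta)}{(\epsilon n)^{2/3}}\Big).$$
For fixed $\epsilon$, this decays faster in $n$ than the sampling error $n^{-1/2}$. It depends on the domain only through a factor $\log\log N$.

**Limitations and future work.** Our upper bounds are proved for the capped score only. We have not optimized constants or run experiments. Although the stopping time adapts to $k$, our privacy accounting charges for the limit $T$ fixed in advance. For $\alpha$ far below $1/\log N$ and little noise, Propositions 1 and 2 leave a gap. It would also be interesting to find the optimal number of rounds for dyadic boxes in higher dimensions.

## A Omitted Proofs from Section 4

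*Proof of Proposition 2.* Use the chains of Lemma 2. Every round is consistent and selects from an active tail. Fix a list with last entry $Z$, and let $X_1,X_2,\dots$ be the intervals selected from its active tails, in order of time. By (P2), they move strictly forward. It suffices to show that there are $O(L/\log L+\log(1/a))$ of them.

Let $j\ge2$, and let $h$ be the hypothesis in the round that selects $X_j$. Applying (P2) to both lists of the chain shows that $X_{j-1}$ is the furthest entry of our list selected before this round. The chain is unbranched. So any member of $\mathcal T$ outside it contains the chain's largest interval, is disjoint from that interval, or lies in the chain's smallest interval. Hence no knot is interior to either part of $X_{j-1}\triangle Z$, and $h$ is uniform on each part.

We have $h(X_{j-1})=p(X_{j-1})$, while $X_j$ has signed error at least $a$. It follows that $h(X_{j-1}\triangle X_j)\ge a$. Call $j$ a *left index* if the left part of $X_{j-1}\triangle X_j$ has $h$-mass at least $a/2$, and let $\ell_j$ be the length of that part. By symmetry, it suffices to count left indices.

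*Upward lists.* Let $j$ be the first left index. For $i\ge j$, let $d_i$ be the distance between the left endpoints of $X_{j-1}$ and $X_i$. Uniformity gives $d_i\le(2/a)d_j$. At a later left index $i$, the left endpoint moves by at least $|X_{i-1}|\ge d_{i-1}$, because the intervals are dyadic. Thus $d_i\ge2d_{i-1}$, and there are at most $1+\log(2/a)$ left indices.

*Downward lists.* Let $j<j'$ be consecutive left indices. In the round that selects $X_j$, both $X_j$ and $X_{j'}$ lie in the active tail, where the score is $p-h$. Since $X_j$ is nearly optimal,
$$h(X_j\setminus X_{j'})\le p(X_j\setminus X_{j'})+a/\sqrt L .$$
The left parts for $j$ and $j'$ lie in one interval on which $h$ is uniform. Therefore
$$\frac{\ell_{j'}}{\ell_j}\le\frac{2p(X_j\setminus X_{j'})}a+\frac2{\sqrt L}.$$
The masses $p(X_j\setminus X_{j'})$ sum to at most $a/4$. If there are $v+1$ left indices, multiplying these inequalities and using AM–GM gives
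$$2^{-L}\le\Big(\frac1{2v}+\frac2{\sqrt L}\Big)^v.$$
Either $v\le\sqrt L$ or $(2\sqrt L/5)^v\le2^L$. In both cases $v=O(L/\log L)$. $\square$

## B Omitted Proofs from Section 5

### B.1 Proof of Lemma 4

Put $\epsilon_0=\lambda/n\le1/5$ and $\gamma=8Le^{-5\Lambda}$. Fix $h_t$ and two neighboring databases. At most $2L$ scores differ between them, each by at most $1/n$.

If ${\rm OPT}<5\nu$ for one of the databases, then each reaches Step 3 with probability at most $\frac12e^{-5\Lambda+\epsilon_0}\le\gamma$.

Otherwise ${\rm OPT}\ge5\nu$ for both. An interval that is a candidate for only one database has weight at most $e^{1+\epsilon_0}<4$, while the total weight is at least $e^{5\Lambda}$. So each selection distribution is within total variation distance $\gamma$ of its conditioning on the common candidates. The two conditioned distributions have likelihood ratio at most $e^{2\epsilon_0}$. The test in Step 2 is $(\epsilon_0,0)$-private.

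In both cases, Steps 2 and 3 satisfy the privacy inequality with parameters $3\epsilon_0$ and $(1+e^{3\epsilon_0})\gamma\le3\gamma\le\delta/(2T)$. Step 4 is $(2\epsilon_0,0)$-private. Each round is thus $(5\epsilon_0,\delta/(2T))$-private, and composition gives the lemma. $\square$

### B.2 From dyadic intervals to the CDF

**Fact 1.** *Let $J'\subseteq J$ be dyadic, let $0<\theta<1$, and let a distribution be uniform on each part of $J\setminus J'$. On the tree path from $J$ to $J'$, at most $2+2\log(1/\theta)$ edges lose mass more than $\theta$. The other edges lose at most $4\theta$ in total.*

Indeed, the pieces lost on one side have a common density, and their lengths are distinct powers of two.

**Lemma 5.** *Suppose the CDF $H$ of $h$ is linear between consecutive knots, there are at most $\kappa$ knots including $0$ and $N$, and $|H-F|\le\nu$ at each knot. If $d_{\rm dy}(p,h)\le\tau\le1/2$, then*
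$$d_{\rm K}(p,h)\le\nu+O(\tau\log(1/\tau)\log\kappa).$$

*Proof.* For dyadic $J=(l,r]$, write $E(J)=F(l)-H(l)$. The values of $E$ at a parent and a child differ by at most $\tau$. For any dyadic $J'\subseteq J$,
$$|E(J)-E(J')|\le\max\{p(J\setminus J'),\,h(J\setminus J')\}\le h(J\setminus J')+2\tau .$$
Suppose no knot is interior to either part of $J\setminus J'$. Cut the path at the exceptional edges of Fact 1, with $\theta=\tau$. Use the first estimate on those edges and the second on the stretches between them. This gives $|E(J)-E(J')|\le\rho$, where $\rho=O(\tau\log(1/\tau))$.

We claim that if $J$ has $j\ge1$ interior knots, then $|E(J)|\le\nu+(\rho+\tau)(1+\log j)$. Pass to the smallest dyadic $J'$ with the same interior knots, at cost $\rho$. If the midpoint of $J'$ is a knot, its right child has $|E|\le\nu$. Otherwise both children have interior knots, one of them has at most $j/2$, and the claim follows by induction.

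Finally, $F(x)-H(x)=E((x,x+1])$. This is within $\rho$ of $E(J)$, where $J\supseteq(x,x+1]$ is the largest dyadic interval with no interior knot. Either $J$ is the root and $E(J)=0$, or the claim applies to its parent. $\square$

### B.3 Proof of Theorem 3

By (1) and a union bound, the following hold with probability at least $1-\beta/3$:

- every Laplace variable has magnitude at most $\nu$;
- every selection made with ${\rm OPT}\ge1/\lambda$ is within $\nu$ of optimal.

We work on this event and put $a=8\nu$. Since $F$ is monotone, clipping preserves the property that every knot value is within $\nu$ of $F$. So all rounds are consistent. A round that reaches Step 3 has ${\rm OPT}\ge9\nu$, and it selects an interval of score at least $a$.

**The general bound.** Apply Lemmas 2 and 3 with failure probability $\beta/3$. Since $\max\{\ln(2L+2),\ln(3/\beta)\}\le\Lambda\le\lambda$, the number of rounds that reach Step 3 is at most
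$$\max\Big\{24\lambda+\frac{48\log(2L+2)}a,\ 16\ln\frac3\beta\Big\}\le33\lambda .$$

**The bound for histograms.** Let $g$ be a $k$-histogram with CDF $G$ and $d_{\rm K}(p,g)\le\nu$. Then $|p(J)-g(J)|\le2\nu$ for every interval. We count two kinds of selected intervals.

*Intervals with an interior breakpoint of $g$.* Group all such dyadic intervals by their sets of interior breakpoints. Any two of these sets are nested or disjoint, so there are fewer than $2k$ groups. Each group is a tree path to which Fact 1 applies, for the distribution $g$ and $\theta=\nu$.

A group therefore splits into $O(\log\lambda)$ stretches on which the $g$-mass varies by at most $4\nu$, and the $p$-mass by at most $8\nu$. The members of a stretch with $p$-mass at least $a$ form at most four chains. Apply Lemma 3 to these $O(k\log\lambda)$ chains, with failure probability $\beta/3$. It bounds the number of selections of this kind by $O(k\Lambda\log\lambda)$.

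*Intervals with no interior breakpoint.* Put $\tilde q(J)=\min\{|g(J)-h_t(J)|,\,g(J)\}$, which is within $2\nu$ of the score. Every selected interval satisfies
$$\tilde q(J_t)\ge6\nu\qquad\text{and}\qquad\tilde q(J_t)\ge\max_J\tilde q(J)-5\nu.\tag{3}$$
An interval of the second kind lies in a maximal dyadic interval $Q$ with no interior breakpoint, and $g(Q)\ge6\nu$. Each piece of $g$ contains at most two such maximal intervals of each length. So there are $O(k\log\lambda)$ possible $Q$.

Fix $Q$, with right endpoint $r$. By (3), intervals selected inside $Q$ have length at least $\nu|Q|$, and so come from $O(\log\lambda)$ levels. Only these selections create knots interior to $Q$. After the first one, let $x$ and $y$ be the smallest and largest endpoints of intervals selected inside $Q$ so far.

On $[x,y]$, the function $G$ is linear and the knot values are within $2\nu$ of it. So every interval inside $(x,y]$ has $\tilde q\le4\nu$. By (3), each further selection inside $Q$ moves $x$ left or $y$ right. By symmetry, it suffices to count moves of $y$, which come in two types.

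- If $y$ is interior to $J_t$, the new $y$ is divisible by a higher power of two than the old one. There can be only $O(\log\lambda)$ such moves in a row.
- Otherwise $J_t\subseteq(y,r]$. Both $g$ and $h_t$ are uniform there, so $\tilde q$ is proportional to length. If $|J_t|\le(r-y)/4$, then $(y,r]$ contains a dyadic interval of length $2|J_t|$, which contradicts (3). So the move multiplies $r-y$ by at most $3/4$. A nonzero $r-y$ is at least $\nu|Q|$, so there are $O(\log\lambda)$ moves of this type.

Each $Q$ thus accounts for $O(\log^2\lambda)$ selections. The two kinds together give $O(k\Lambda\log\lambda+k\log^3\lambda)=O(k\Lambda\log^2\lambda)$ rounds.

**Accuracy.** If $T>T^*$, the algorithm stops in Step 2, with ${\rm OPT}<11\nu$. Lemma 1 gives $d_{\rm dy}(p,h)\le33\nu\le1/2$. There are at most $66\lambda+2$ knots, so Lemma 5 gives $d_{\rm K}(p,h)=O(\nu\log^2\lambda)$. $\square$
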